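# The exact evaluation complexity of the split equality fixed point problem for quasi-nonexpansive mappings

Claude

*Autonomous unpublished manuscript*

**Abstract:** Wang, Shi and Guo solve the split equality fixed point problem $x\in F(K)$, $y\in F(L)$, $Ax=By$ for arbitrary quasi-nonexpansive mappings on Hilbert spaces by projecting onto the fixed point sets. We determine when evaluations of $K$ and $L$ can replace these projections. We consider consistent problems, deterministic algorithms with exact evaluations, and Bregman quasi-nonexpansive mappings on $p$-uniformly convex and uniformly smooth Banach spaces. Let $m$ be the larger of the dimensions of $A^{-1}(\operatorname{ran}B)$ and $B^{-1}(\operatorname{ran}A)$, and let $k$ bound the dimension of the convex sets on which fixed-point closedness fails. If the subspace $\{Ax=By\}$ is separable and $r=\min\{k+1,m\}$ is finite, then exactly $r$ successive infinite sequences of evaluations are needed: the optimal length of an algorithm is the ordinal $\omega\cdot r$. In all other cases it is $\omega_1$. In particular, no iterative method based on evaluations converges to a solution for all quasi-nonexpansive mappings of the plane. In Euclidean spaces, globally subanalytic mappings already require length $\omega\cdot m$. For semialgebraic mappings, however, a single algorithm reaches the nearest solution exactly after finitely many evaluations.

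**Keywords:** split equality fixed point problem; quasi-nonexpansive mapping; lower bound; transfinite algorithm; o-minimal structure; Banach space

**Mathematics Subject Classification:** 47H09, 47J25, 68Q17, 03C64

## 1. Introduction

Consider bounded linear operators $A:H_1\to H_3$ and $B:H_2\to H_3$ between real Hilbert spaces, and quasi-nonexpansive mappings $K:H_1\to H_1$ and $L:H_2\to H_2$ with fixed point sets $F(K)$ and $F(L)$. The split equality fixed point problem (SEFPP) asks for

$$x\in F(K),\quad y\in F(L)\quad\text{such that}\quad Ax=By. \tag{1.1}$$

With $U=K\times L$ and $G(x,y)=Ax-By$, its solution set is $\Gamma=F(U)\cap\ker G$. We always assume that $\Gamma\ne\emptyset$.

Moudafi [11] studied the iteration

$$\begin{cases}x_{n+1}=K(x_n-\gamma_nA^*(Ax_n-By_n)),\\ y_{n+1}=L(y_n+\gamma_nB^*(Ax_{n+1}-By_n)).\end{cases}\tag{1.2}$$

For suitable step sizes, he obtained weak convergence when $K,L$ are firmly quasi-nonexpansive and $I-K$, $I-L$ are demiclosed at zero.

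Demiclosedness can be weakened. Bauschke, Chen and Wang [1] considered the following form of the shrinking projection method of Takahashi, Takeuchi and Kubota [16]:

$$\begin{cases}T_{n+1}=\{u\in T_n:\|u-Uw_n\|\le\|u-w_n\|\},\\ w_{n+1}=P_{T_{n+1}}w_0.\end{cases}\tag{1.3}$$

They proved strong convergence to the nearest fixed point when $U$ is *fixed-point closed*, that is, when $v_n\to v$ and $v_n-Uv_n\to0$ imply $Uv=v$. A Bregman version appears in [2]. For cutters whose fixed point set has nonempty interior, a fixed point can be found without any closedness assumption [4].

Wang, Shi and Guo [18] introduced an inertial hybrid method for the split equality problem in Banach spaces. Their application to (1.1), in [18, Theorem 4.1], is the scheme

$$\begin{cases}u_n=w_n+\alpha_n(w_n-w_{n-1}),\\ z_n=P_{F(U)}(u_n-\rho_nG^*Gu_n),\\ D_n=\{u:\|z_n-u\|\le\|u_n-u\|\},\\ W_n=\{u:\langle w_0-w_n,w_n-u\rangle\ge0\},\\ w_{n+1}=P_{D_n\cap W_n}w_0,\end{cases}\tag{1.4}$$

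where $\{\alpha_n\}$ is bounded and $\rho_n$ is self-adaptive. We take $w_1=w_0$, which ensures $\Gamma\subset W_1$. The iterates converge strongly to $P_\Gamma w_0$.

This theorem assumes nothing about $U$ beyond quasi-nonexpansiveness. The price is that (1.4) uses the projection onto $F(U)$, whereas (1.2) and (1.3) only evaluate the mappings. Can this projection be replaced by evaluations, in (1.4) or in any other method?

The usual complexity results do not answer this question. They concern the number of evaluations needed for a prescribed accuracy [10, 12, 15], or the computability of fixed points and convergence rates for nonexpansive mappings [13]. They leave open the existence of a method that always converges, however slowly.

We answer the question for every $A$ and $B$. Call a point at which fixed-point closedness fails a *false fixed point*. Suppose that every convex set of false fixed points of $K$ or of $L$ has dimension at most $k\in\{0,1,\dots,\infty\}$, and put

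$$m=\dim(\operatorname{ran}A\cap\operatorname{ran}B)+\max\{\dim\ker A,\dim\ker B\}.$$

We allow a deterministic algorithm to continue after an infinite sequence of exact evaluations, using all the values obtained. We prove that the least length of an algorithm that always solves (1.1) is

$$\omega\cdot\min\{k+1,m\}$$

if $\ker G$ is separable and the minimum is finite. Otherwise it is the first uncountable ordinal $\omega_1$. An ordinary iterative method has length $\omega$. Hence, under the hypotheses of [18, Theorem 4.1], a convergent method based on evaluations exists only when $m\le1$. On the other hand, if $k=0$ and the spaces are separable, one evaluation of $K$ and $L$ per step can replace the projection in (1.4). The case $k=0$ properly contains the fixed-point closed case.

Section 2 fixes the notation and the model of computation. Section 3 proves the classification in Banach spaces. Section 4 applies it to (1.4) and to semialgebraic and subanalytic mappings. Section 5 gives two explicit examples, one of which also covers randomized methods.

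## 2. Preliminaries

Let $E$ be a $p$-uniformly convex and uniformly smooth real Banach space, where $p\ge2$. Let $J_p$ be the derivative of $\|\cdot\|^p/p$. The Bregman distance

$$\Delta_p(u,x)=\tfrac1p\|u\|^p-\tfrac1p\|x\|^p-\langle J_px,u-x\rangle$$

is continuous, and there is $\tau>0$ such that

$$\Delta_p(u,x)\ge\tau\|u-x\|^p. \tag{2.1}$$

On a nonempty closed convex set $C$, the function $\Delta_p(\cdot,x)$ has a unique minimizer $\Pi_Cx$, and

$$\Delta_p(u,\Pi_Cx)\le\Delta_p(u,x)-\Delta_p(\Pi_Cx,x),\qquad u\in C. \tag{2.2}$$

See [14, 18] for these facts. In Hilbert spaces we take $p=2$, so that $\Delta_2(u,x)=\frac12\|u-x\|^2$ and $\Pi_C=P_C$. The dimension of a convex set is that of its affine hull. All infinite dimensions are denoted by $\infty$.

**Definition 2.1.** A mapping $K:E\to E$ is *Bregman quasi-nonexpansive* if $F(K)\neq\emptyset$ and, for every $x\in E$,

$$F(K)\subset D_K(x):=\{u\in E:\Delta_p(u,Kx)\le\Delta_p(u,x)\}.$$

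A point $x\notin F(K)$ is a *false fixed point* if there are $x_n\to x$ with $x_n-Kx_n\to0$. The class $\mathcal Q_k$ consists of the Bregman quasi-nonexpansive mappings for which every convex set of false fixed points has dimension at most $k$.

Thus $K\in\mathcal Q_0$ means that the false fixed points contain no nondegenerate segment. In a Hilbert space, $\mathcal Q_\infty$ is the class of all quasi-nonexpansive mappings.

The set $D_K(x)$ is a closed half-space or the whole space. By (2.1),

$$x\in D_K(x)\iff Kx=x. \tag{2.3}$$

In particular, for $K\in\mathcal Q_\infty$ the set $F(K)=\bigcap_xD_K(x)$ is closed and convex.

**Definition 2.2.** Let $\lambda$ be an ordinal. An *algorithm of length* $\lambda$ chooses, at each step $\beta<\lambda$, a query $(x_\beta,y_\beta)$ as a function of the earlier answers. It then receives the answer $(Kx_\beta,Ly_\beta)$. Its output is a function of all the answers. These functions are arbitrary and may depend on the spaces, on $A$ and $B$, and on an anchor $w_0$. The algorithm *solves* a class of mappings if its output belongs to $\Gamma$ whenever $K,L$ lie in the class and $\Gamma\ne\emptyset$.

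We call the steps $\omega\cdot\xi+n$, $n=0,1,\dots$, *round* $\xi$. An *iterative method* produces a sequence, each term of which is computed from finitely many evaluations. Taking the weak limit as the output, when it exists, turns it into an algorithm of length $\omega$.

The following fact is standard; compare [16, 17].

**Lemma 2.3.** *If closed convex sets $T_n$ decrease to $T\ne\emptyset$, then $\Pi_{T_n}w_0\to\Pi_Tw_0$.*

*Proof.* Put $v_n=\Pi_{T_n}w_0$. The numbers $d_n=\Delta_p(v_n,w_0)$ are nondecreasing and at most $\Delta_p(\Pi_Tw_0,w_0)$. For $j\ge n$, (2.1) and (2.2) give $\tau\|v_j-v_n\|^p\le d_j-d_n$. Hence $v_n$ converges to some $v\in T$ with $\Delta_p(v,w_0)\le\Delta_p(\Pi_Tw_0,w_0)$. Thus $v=\Pi_Tw_0$. □

## 3. Main results

In this section we work under the following conventions:

- $E_1,E_2,E_3$ are real Banach spaces, each $p$-uniformly convex and uniformly smooth.
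- $A:E_1\to E_3$ and $B:E_2\to E_3$ are bounded and linear, and $G(x,y)=Ax-By$.
- $K$ and $L$ are Bregman quasi-nonexpansive on $E_1$ and $E_2$, and $\Gamma=(F(K)\times F(L))\cap\ker G$ is nonempty.
- $E=E_1\times E_2$ carries the norm $(\|x\|^p+\|y\|^p)^{1/p}$, and $w_0\in E$ is fixed.

The Bregman distance of $E$ is the sum of those of its factors, so (2.1) and (2.2) hold in $E$. Let

$$M_1=A^{-1}(\operatorname{ran}B),\qquad M_2=B^{-1}(\operatorname{ran}A),\qquad m=\max\{\dim M_1,\dim M_2\}.$$

This agrees with the formula for $m$ in the introduction. The subspaces $M_1,M_2$ are the coordinate projections of $\ker G$. Hence $\ker G$ is separable if and only if both are separable.

The first algorithm removes at least one dimension in each round, until only fixed points remain. Successive reduction of dimension is also used in the ellipsoid method for rational polyhedra without interior [9].

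**Algorithm 3.1.** Suppose that $\ker G$ is separable, and let $r\ge1$ be an integer. Set $C_0=\overline{M_1}$ and $Q_0=\overline{M_2}$. In round $j=0,\dots,r-1$, choose dense sequences $\{x_{j,n}\}_n$ in $C_j$ and $\{y_{j,n}\}_n$ in $Q_j$. Query the pairs $(x_{j,n},y_{j,n})$ and put

$$\begin{cases}C_{j,n}=C_j\cap\bigcap_{i\le n}D_K(x_{j,i}),& C_{j+1}=\bigcap_nC_{j,n},\\[2pt] Q_{j,n}=Q_j\cap\bigcap_{i\le n}D_L(y_{j,i}),& Q_{j+1}=\bigcap_nQ_{j,n}.\end{cases}$$

During the last round, compute

$$w_{n+1}=\Pi_{\ker G\,\cap\,(C_{r-1,n}\times Q_{r-1,n})}\,w_0.$$

Every product $C_{j,n}\times Q_{j,n}$ is closed and convex and contains $\Gamma$, so the algorithm is well defined.

**Lemma 3.2.** *Let $K\in\mathcal Q_k$, let $\{x_n\}$ be a dense sequence in a closed convex set $C\subset E_1$, and put $C'=C\cap\bigcap_nD_K(x_n)$. If $C'\not\subset F(K)$, then*

*(i) $\dim C'\le k$;*

*(ii) $\dim C'<\dim C$, provided that $\dim C<\infty$.*

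*Proof.* (i) Let $u\in C'$ and choose terms $x_{n_j}\to u$. Then

$$\tau\|u-Kx_{n_j}\|^p\le\Delta_p(u,Kx_{n_j})\le\Delta_p(u,x_{n_j})\to0.$$

Thus every point of $C'\setminus F(K)$ is a false fixed point. Choose an open ball centered at such a point and disjoint from the closed set $F(K)$. Its intersection with $C'$ is a convex set of false fixed points with the same affine hull as $C'$. Hence $\dim C'\le k$.

(ii) Suppose that the dimensions are equal. The relative interior of $C'$ is then open in $C$, so the points $x_n$ that belong to $C'$ are dense in $C'$. By (2.3), all these points are fixed. Since $F(K)$ is closed, we get $C'\subset F(K)$, a contradiction. □

**Lemma 3.3.** *Let $K,L\in\mathcal Q_k$ and $r=\min\{k+1,m\}$.*

*(i) If $\ker G$ is separable and $1\le r<\infty$, the sequence in Algorithm 3.1 converges strongly to $\Pi_\Gamma w_0$.*

*(ii) For arbitrary $A$ and $B$, there is an algorithm of length $\omega_1$, independent of $K$ and $L$, whose queries equal $\Pi_\Gamma w_0$ from some countable step onward.*

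*Proof.* (i) Suppose that $C_r\not\subset F(K)$. Then none of $C_1,\dots,C_r$ is contained in $F(K)$. Lemma 3.2 gives $\dim C_1\le r-1$, and the dimension decreases in each later round. Hence $C_r$ is a singleton. It contains the first component of a solution, so $C_r\subset F(K)$, a contradiction.

Therefore $C_r\subset F(K)$, and likewise $Q_r\subset F(L)$. It follows that $\ker G\cap(C_r\times Q_r)=\Gamma$, and Lemma 2.3 applies.

(ii) Continue the shrinking projection method transfinitely by setting

$$T_\beta=\ker G\cap\bigcap_{\gamma<\beta}\bigl(D_K(x_\gamma)\times D_L(y_\gamma)\bigr),\qquad v_\beta=(x_\beta,y_\beta)=\Pi_{T_\beta}w_0.$$

We have $\Gamma\subset T_\beta$. If $v_\beta\notin\Gamma$, then $v_\beta\notin T_{\beta+1}$ by (2.3). Uniqueness of the projection then gives $\Delta_p(v_\gamma,w_0)>\Delta_p(v_\beta,w_0)$ for all $\gamma>\beta$.

There is no strictly increasing map from $\omega_1$ to $\mathbb R$. Thus $v_\beta\in\Gamma$ for some $\beta<\omega_1$. This point equals $\Pi_\Gamma w_0$, and the process is constant afterwards. □

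The lower bounds use a resisting oracle, in the sense of [12], in each round. Put $c(s)=\max\{-1,\min\{1,s\}\}$. Let $\Phi$ be the set of functions $\varphi=h\circ c$, where $h$ is real analytic on $(-2,2)$, $|h(0)|\le\frac14$, and $0\le h'\le\frac12$ on $[-1,1]$.

Each $\varphi\in\Phi$ is nondecreasing and $\frac12$-Lipschitz, and $|\varphi|\le\frac34$. It has a unique fixed point $t$, and for every $s\in\mathbb R$,

$$\varphi(s)\text{ lies between }s\text{ and }t,\qquad|\varphi(s)-t|\le|s-\varphi(s)|. \tag{3.1}$$

**Lemma 3.4.** *Consider any rule that chooses $s_n\in\mathbb R$ as a function of $\varphi(s_0),\dots,\varphi(s_{n-1})$, for $n=0,1,\dots$. There is $\varphi\in\Phi$ such that $\varphi(s_n)\ne s_n$ for all $n$.*

*Proof.* Start with $h_0(s)=s/4$. Given $h_n$ and $s_0,\dots,s_{n-1}$, let $s_n$ be the point chosen from the values $h_n(c(s_i))$, $i<n$. We maintain the properties $h_n\circ c\in\Phi$ and $h_n(c(s_i))\ne s_i$ for $i<n$.

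If $h_n(c(s_n))\ne s_n$, set $h_{n+1}=h_n$. Otherwise $|s_n|\le\frac34$. In this case $s_n\ne c(s_i)$ for all $i<n$, since equality would give $s_i=s_n$, and $s_i$ is not fixed. Set

$$h_{n+1}(s)=h_n(s)+\varepsilon_n\prod_{i<n}(s-c(s_i)).$$

Here $\varepsilon_n>0$ is so small that the added polynomial and its derivative have modulus at most $2^{-n-3}$ on the complex disc $|s|\le2$. This preserves the earlier values and gives $h_{n+1}(c(s_n))\ne s_n$.

Since $\sum_{n\ge0}2^{-n-3}=\frac14$, all the functions $h_n\circ c$ belong to $\Phi$, and so does their limit $\varphi$. Finally, $\varphi(s_n)=h_{n+1}(c(s_n))\ne s_n$, and the rule applied to $\varphi$ produces exactly the points $s_n$. □

**Lemma 3.5.** *Let $\alpha\ge1$ be a countable ordinal, with $\alpha\le\dim M_1$ if $\dim M_1$ is finite. For every algorithm of length $\omega\cdot\alpha$ there is $K\in\mathcal Q_\infty$, with $F(K)=\{z\}\subset M_1$, such that on the pair $(K,I)$ the algorithm never evaluates $K$ at $z$. If $\alpha$ is finite, one can take $K\in\mathcal Q_{\alpha-1}$.*

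*Proof.* We first choose $e_\xi\in M_1$ and $f_\xi\in E_1^*$, for $\xi<\alpha$, with $f_\xi(e_\eta)=\delta_{\xi\eta}$. To do this, list the indices in a finite or infinite sequence. At each stage take a nonzero vector of $M_1$ annihilated by the previous functionals, and obtain the next functional from the Hahn–Banach theorem.

After rescaling, there are $e'_\xi$ such that $(e_\xi,e'_\xi)\in\ker G$ and $\sum_\xi\|(e_\xi,e'_\xi)\|<\infty$. Consequently $\sum_\xi t_\xi e_\xi\in M_1$ for every bounded family $(t_\xi)$. Let $V$ be the closed span of the $e_\xi$. For $x\in E_1$ and $v\in\mathbb R$, put

$$V_\xi(x,v)=\{u\in V:(f_\xi(x)-v)(f_\xi(u)-v)\le0\},\qquad R_\xi(x,v)=\Pi_{V_\xi(x,v)}x.$$

The set $V_\xi(x,v)$ is closed and convex and contains $ve_\xi$.

Next, let $\varphi_\xi\in\Phi$ be any functions, let $t_\xi$ be their fixed points, and put $z=\sum_\xi t_\xi e_\xi$. Define

$$Kx=\begin{cases}R_\xi\bigl(x,\varphi_\xi(f_\xi(x))\bigr),&\text{if $\xi$ is the least index with }f_\xi(x)\ne t_\xi,\\ z,&\text{if there is no such index.}\end{cases}\tag{3.2}$$

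In the first case, (3.1) shows that the set onto which $x$ is projected contains $z$ but not $x$. Hence $F(K)=\{z\}$, and $K\in\mathcal Q_\infty$ by (2.2). Moreover, for every $x$,

$$Kx\in V,\qquad|f_0(x)-t_0|\le2|f_0(x-Kx)|.$$

Indeed, if $s=f_0(x)\ne t_0$, then $|f_0(x-Kx)|\ge|s-\varphi_0(s)|\ge\frac12|s-t_0|$. Thus all false fixed points lie in $\{u\in V:f_0(u)=t_0\}$. For finite $\alpha$, this set has dimension $\alpha-1$.

Finally, we choose the $\varphi_\xi$ by transfinite recursion. Suppose that the functions $\varphi_\eta$, $\eta<\xi$, and the answers in all earlier rounds have been fixed. For an undetermined $\varphi\in\Phi$, answer a query $x$ in round $\xi$ as follows:

- If $f_\eta(x)\ne t_\eta$ for some $\eta<\xi$, use the first line of (3.2), which is already determined.
- Otherwise answer $R_\xi(x,\varphi(f_\xi(x)))$.

The second component of each query is returned unchanged. Let $s_n$ be the value of $f_\xi$ at the $n$th query of this round. Then $s_n$ is a function of $\varphi(s_0),\dots,\varphi(s_{n-1})$. Lemma 3.4 provides $\varphi_\xi$ with $s_n\ne t_\xi$ for all $n$.

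For every query in round $\xi$, the least index in (3.2) therefore exists and is at most $\xi$. So the answers given are the values of the resulting mapping $K$, and no query equals $z$. □

In a nonseparable space, countably many false fixed points are enough.

**Lemma 3.6.** *Suppose that $M_1$ is nonseparable, and let $\alpha\ge1$ be countable. For every algorithm of length $\omega\cdot\alpha$ there is $K\in\mathcal Q_0$, with $F(K)=\{z\}\subset M_1$, such that on the pair $(K,I)$ the algorithm never evaluates $K$ at $z$. This $K$ has at most countably many false fixed points, and at most $\alpha-1$ if $\alpha$ is finite.*

*Proof.* Any countable family in $E_1^*$ annihilates some nonzero vector of $M_1$. Otherwise, with $\pi:\ker G\to E_1$ the coordinate projection, countably many functionals would separate the points of the reflexive space $X=\ker G/\ker\pi$. Their span would be norm dense in $X^*$. Then $X$, and hence its continuous image $M_1$, would be separable.

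Fix positive numbers $\delta_\xi$, $\xi<\alpha$, with finite sum. We construct the answers round by round, recording at most one functional per query. At the start of round $\xi$, put

$$z_\xi=\sum_{\eta<\xi}t_\eta e_\eta.$$

Choose $(e_\xi,e'_\xi)\in\ker G$ of norm at most $\delta_\xi$, with $e_\xi\ne0$ annihilated by all functionals recorded so far. Choose $f_\xi\in E_1^*$ with $f_\xi(e_\xi)=1$ and $\|f_\xi\|=1/\|e_\xi\|$.

Let $\varphi\in\Phi$ be undetermined. For a query $x$ in this round, put $s=f_\xi(x-z_\xi)$ and $v=\varphi(s)$. If $x$ has been queried before, repeat the earlier answer. Otherwise let $I_x$ be the segment with endpoints $z_\xi+ve_\xi$ and $z_\xi+(2v-s)e_\xi$. Applying $f_\xi$ shows that

$$\operatorname{dist}(x,I_x)\ge|s-v|\,\|e_\xi\|=\operatorname{diam}I_x. \tag{3.3}$$

If $v\ne s$, use the separation theorem to choose and record a functional $g_x$ of norm one with

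$$g_x(x)-\max_{I_x}g_x=\operatorname{dist}(x,I_x)>0.$$

Answer $\Pi_{H_x}x$, where $H_x=\{u:g_x(u)\le\max_{I_x}g_x\}$. If $v=s$, answer $0$. By Lemma 3.4, we can choose $\varphi=\varphi_\xi$ so that the case $v=s$ never occurs in this round. Let $t_\xi$ be its fixed point. This completes the recursion.

Put $z=z_\alpha=\sum_{\xi<\alpha}t_\xi e_\xi\in M_1$. Define $K$ by the answers at the queried points, and by $Kx=z$ elsewhere.

Suppose that $x$ is first queried in round $\xi$. By (3.1), $z_{\xi+1}\in I_x$. Since $g_x(e_\eta)=0$ for $\eta>\xi$, we have $z\in H_x$, whereas $x\notin H_x$. Thus $z$ is never queried, $F(K)=\{z\}$, and $K\in\mathcal Q_\infty$ by (2.2). Also, (3.3) gives

$$\|x-z_{\xi+1}\|\le2\operatorname{dist}(x,I_x)\le2\|x-Kx\|.$$

Hence $\operatorname{dist}(x,Z)\le2\|x-Kx\|$ for all $x\in E_1$, where $Z=\{z_\xi:1\le\xi\le\alpha\}$. By absolute convergence, $\xi\mapsto z_\xi$ is continuous on the compact ordinal interval $[1,\alpha]$. So $Z$ is closed, and every false fixed point belongs to the countable set $Z\setminus\{z\}$. □

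We can now state the classification.

**Theorem 3.7.** *Let $k\in\{0,1,\dots,\infty\}$ and $r=\min\{k+1,m\}$. The least length of an algorithm that solves the SEFPP for the class $\mathcal Q_k$ is*

$$\begin{cases}\omega\cdot r,&\text{if $\ker G$ is separable and }r<\infty,\\ \omega_1,&\text{otherwise.}\end{cases}$$

*The upper bounds are attained with output $\Pi_\Gamma w_0$. The lower bounds hold even when one mapping is the identity and the other has a unique fixed point.*

*Proof.* If $m=0$, then $\Gamma=\{0\}$ and no evaluation is needed. Let $m\ge1$. The upper bounds follow from Lemma 3.3.

An algorithm of length $\lambda<\omega\cdot\alpha$ can be extended to length $\omega\cdot\alpha$ by querying its output at step $\lambda$ and querying zero afterwards. Apply Lemma 3.5 or Lemma 3.6 to this extension. The resulting pair $(K,I)$ has a solution, because $z\in M_1$. The original output is not a solution, because its first component differs from $z$.

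It remains to choose $\alpha$. If $\ker G$ is separable, assume by symmetry that $\dim M_1=m$. For $r<\infty$, use Lemma 3.5 with $\alpha=r$, noting that $\mathcal Q_{r-1}\subset\mathcal Q_k$. For $r=\infty$, we have $k=m=\infty$, and Lemma 3.5 with $\alpha=\lambda+1$ excludes every countable $\lambda$.

If $\ker G$ is nonseparable, assume by symmetry that $M_1$ is nonseparable. Then Lemma 3.6 with $\alpha=\lambda+1$ excludes every countable $\lambda$. □

**Remark 3.8.** We comment on the scope of the theorem.

(1) The lower bounds put no restriction on memory, inertia, step sizes or the use of $A$ and $B$. Averaging the iterates, or taking repeated limits of them, does not help, since the output may be any function of the answers.

(2) Separability matters even for iterative methods. If $\ker G$ is nonseparable, Lemma 3.6 with $\alpha=2$ defeats every such method with at most one false fixed point. If $\ker G$ is separable, any set of false fixed points containing no segment can be handled.

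(3) Only evaluations are counted. The upper bounds make no claim about convergence rates or arithmetic cost.

For the mappings in [18, Theorem 4.1] we have $k=\infty$, which gives the following result.

**Corollary 3.9.** *In Hilbert spaces, there is an iterative method that converges weakly to a solution of (1.1) for all quasi-nonexpansive $K,L$ with $\Gamma\ne\emptyset$ if and only if $m\le1$. In that case strong convergence to $P_\Gamma w_0$ is possible. For $A=B=I$ on $\mathbb R^d$, the least length of an algorithm is $\omega\cdot d$. For $A=B=I$ on $\ell_2$, it is $\omega_1$.*

## 4. Applications

### 4.1. The inertial hybrid method without the projection onto $F(U)$

Let $H_1,H_2$ be separable Hilbert spaces with dense sequences $\{a_i\}_{i\ge0}$ and $\{b_i\}_{i\ge0}$, and put

$$S_i=D_K(a_i)\times D_L(b_i).$$

The projection onto $S_i$ is explicit after one evaluation of $K$ and one of $L$. For $n\ge1$, let $i(n)$ be the largest $i$ such that $2^i$ divides $n$. Controls of this kind, and the convergence argument below, are standard for outer approximation methods [3, 5]. The additional ingredient is Lemma 3.2.

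**Theorem 4.1.** *Let $H_1,H_2$ be separable, $K,L\in\mathcal Q_0$ and $\Gamma\ne\emptyset$. In (1.4), replace $P_{F(U)}$ by $P_{S_{i(n)}}$. Take $w_1=w_0$, a bounded real sequence $\{\alpha_n\}$, and*

$$\rho_n=\|Gu_n\|^2/\|G^*Gu_n\|^2,$$

*with $\rho_n=0$ if $Gu_n=0$. Then $w_n\to P_\Gamma w_0$ strongly. If $m\ge2$, no iterative method has this property for all consistent pairs in $\mathcal Q_1$.*

*Proof.* The set $\bigcap_iD_K(a_i)$ contains $F(K)\ne\emptyset$. If it were larger, it would have positive dimension, contrary to Lemma 3.2(i). The same holds for $L$, so $\bigcap_iS_i=F(U)$.

For $v\in\Gamma$, nonexpansiveness of the projection gives

$$\|z_n-v\|^2\le\|u_n-v\|^2-\rho_n\|Gu_n\|^2. \tag{4.1}$$

Thus $\Gamma\subset D_n$. The set $W_1$ is the whole space, and $D_n\cap W_n\subset W_{n+1}$, so $\Gamma\subset W_n$ by induction. Since $w_n=P_{W_n}w_0$ and $w_{n+1}\in W_n$,

$$\|w_n-w_0\|\le\|P_\Gamma w_0-w_0\|,\qquad\|w_{n+1}-w_n\|^2\le\|w_{n+1}-w_0\|^2-\|w_n-w_0\|^2. \tag{4.2}$$

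It follows that $w_{n+1}-w_n\to0$ and $u_n-w_n\to0$. As $w_{n+1}\in D_n$, we also get $z_n-w_n\to0$. Now (4.1) yields

$$\|Gu_n\|^2\le\|G\|^2\rho_n\|Gu_n\|^2\to0.$$

Each index $i$ occurs among any $2^{i+1}$ consecutive values of $i(n)$. Since $z_n\in S_{i(n)}$, we obtain $\operatorname{dist}(w_n,S_i)\to0$ for every $i$. Every weak cluster point therefore belongs to $\Gamma$, and by the first inequality in (4.2) it equals $P_\Gamma w_0$. The same inequality turns weak convergence into strong convergence.

The last assertion follows from Theorem 3.7 with $k=1$. □

### 4.2. Semialgebraic and subanalytic mappings

Now let the spaces be Euclidean, and write $H_1\times H_2=\mathbb R^N$. Let $\mathcal R$ be an o-minimal expansion of the real field. "Definable" means definable in $\mathcal R$ with arbitrary real parameters.

The real field, whose definable mappings are the semialgebraic ones, is o-minimal and has a countable language. The same is true of the real exponential field [19]. The structure $\mathbb R_{\rm an}$, whose definable mappings are the globally subanalytic ones, is o-minimal but has an uncountable language [8].

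A set $\Bbbk\subset\mathbb R$ is *definably closed* if it contains every real number definable with parameters from $\Bbbk$. Such a set is a subfield. We use the following standard facts for definably closed $\Bbbk$ [6, Chapters 3 and 6]:

- Every $\Bbbk$-definable set is a finite union of $\Bbbk$-definable cells. The cells can be chosen so that a given $\Bbbk$-definable function is continuous on each.
- Cells are connected. On a $\Bbbk$-definable cell that is not open, some coordinate is a $\Bbbk$-definable function of the preceding ones.
- Every nonempty $\Bbbk$-definable set contains a point with coordinates in $\Bbbk$. Intersecting with rational boxes shows that these points are dense in the set.

The first half of the next proof is in the spirit of van den Dries's description of definable functions in dense pairs [7].

**Lemma 4.2.** *Let $\Bbbk$ be definably closed, and let $g:\mathbb R^N\to[0,\infty)$ be definable with $g(\Bbbk^N)\subset\Bbbk$. If $Z=g^{-1}(0)$ is closed and $g$ is continuous at each point of $Z$, then $Z$ is $\Bbbk$-definable.*

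*Proof.* Write $g(w)=\tilde g(w,\theta)$, where $\tilde g:\mathbb R^N\times\mathbb R^l\to\mathbb R$ is $\Bbbk$-definable, $\theta\in\mathbb R^l$, and $l\ge0$ is minimal. Every $\Bbbk$-definable cell containing $\theta$ is open, since otherwise one parameter could be eliminated. Hence every $\Bbbk$-definable set containing $\theta$ has nonempty interior.

For $w\in\mathbb R^N$, let $Y(w)$ be the set of $v>0$ for which $\{\theta':\tilde g(w,\theta')=v\}$ has nonempty interior in $\mathbb R^l$. These interiors are disjoint, so $Y(w)$ is countable. It is also definable, and therefore finite by o-minimality. Thus

$$h(w)=\min\bigl(Y(w)\cup\{1\}\bigr)$$

is a positive $\Bbbk$-definable function. If $w\in\Bbbk^N$, the set $\{\theta':\tilde g(w,\theta')=g(w)\}$ is $\Bbbk$-definable and contains $\theta$. Consequently,

$$g(w)=0\quad\text{or}\quad g(w)\ge h(w),\qquad w\in\Bbbk^N. \tag{4.3}$$

Partition $\mathbb R^N$ into finitely many $\Bbbk$-definable cells on which $h$ is continuous. Let $C$ be one of them and let $z\in C\cap Z$. Then $g<h$ on a relatively open neighborhood $O$ of $z$ in $C$. By (4.3), $O\cap\Bbbk^N\subset Z$. These points are dense in $O$ and $Z$ is closed, so $O\subset Z$.

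Thus $C\cap Z$ is both open and closed in the connected set $C$. It follows that $Z$ is a union of cells of the partition. □

**Theorem 4.3.** *Fix linear operators $A,B$ between Euclidean spaces and an anchor $w_0$.*

*(i) If $\mathcal R$ has a countable language, there is an iterative method with the following property. For all definable quasi-nonexpansive $K,L$ with $\Gamma\ne\emptyset$, its iterates satisfy $w_n=P_\Gamma w_0$ for all sufficiently large $n$. The method is not given the formulas or parameters that define $K$ and $L$. In particular, this applies to semialgebraic mappings.*

*(ii) For globally subanalytic quasi-nonexpansive mappings, the least length of an algorithm solving the SEFPP is $\omega\cdot m$. If $m\ge2$, no iterative method converges to a solution for all consistent pairs of such mappings.*

*Proof.* (i) Let $\Bbbk_j$ be the definable closure of the entries of $G$, of $w_0$, and of the first $j$ answers. It is countable because the language is countable. Once it is known, enumerate $\Bbbk_j^N$ as $\{v_{j,i}\}_{i\ge0}$.

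At step $n=2^j(2i+1)-1$, query $v_{j,i}$. This is possible since $j\le n$. The union $\Bbbk=\bigcup_j\Bbbk_j$ is definably closed, every point of $\Bbbk^N$ is queried, and $U(\Bbbk^N)\subset\Bbbk^N$.

The definable function

$$g(w)=\|w-Uw\|^2+\|Gw\|^2$$

maps $\Bbbk^N$ into $\Bbbk$ and has the closed zero set $\Gamma$. Quasi-nonexpansiveness gives $g(w)\le(4+\|G\|^2)\|w-z\|^2$ for $z\in\Gamma$, so $g$ is continuous at each point of $\Gamma$. By Lemma 4.2, $\Gamma$ is $\Bbbk$-definable. Hence $P_\Gamma w_0\in\Bbbk^N$, and this point is queried at a finite step.

Each answer shows whether its query belongs to $\Gamma$. Let $w_n$ be a solution nearest to $w_0$ among the first $n$ queries, or $w_0$ if there is none. Then $w_n=P_\Gamma w_0$ eventually.

(ii) The upper bound is contained in Theorem 3.7. For the lower bound, assume that $\dim M_1=m\ge1$. In Lemma 3.5 take $\alpha=m$, an orthonormal basis $e_0,\dots,e_{m-1}$ of $M_1$, and $f_i=\langle\cdot,e_i\rangle$. The first line of (3.2) becomes

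$$Kx=P_Vx+\bigl(\varphi_i(\langle x,e_i\rangle)-\langle x,e_i\rangle\bigr)e_i.$$

Every function in $\Phi$ is globally subanalytic, and the finitely many cases in (3.2) are semialgebraic. Hence $K$ is globally subanalytic, and the proof of Theorem 3.7 applies. □

Thus the countability assumption in (i) cannot be removed. The step at which the iterates in (i) become constant depends on $K$ and $L$, and we claim no bound on it.

## 5. Examples

**Example 5.1.** Let $H_1=H_2=H_3=\mathbb R$, $A=B=I$, and

$$Kx=Lx=\begin{cases}(x+1)/2,&x<1,\\ 2,&x\ge1.\end{cases}$$

This mapping is quasi-nonexpansive. Its only fixed point is $2$, and its only false fixed point is $1$.

Start from $w_0=(0,0)$. Consider (1.3) with $T_0=\ker G$, or (1.4) with $\alpha_n=0$ and $U$ in place of $P_{F(U)}$. Both move along the diagonal according to $s\mapsto(3s+1)/4$, so they converge to $(1,1)\notin\Gamma$. The method of Theorem 4.1 converges to the solution $(2,2)$.

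**Example 5.2.** We give one explicit family in the plane that also defeats randomized iterative methods. For $\sigma\in\{-1,1\}^{\mathbb N}$ and $n\ge0$, put

$$s_n=\sum_{j=1}^n\sigma_j4^{-j},\qquad s=\lim_ns_n,\qquad c_n^\pm=s_n\pm4^{-n}.$$

The map $\sigma\mapsto s$ is injective, $c_n^-\uparrow s$, and $c_n^+\downarrow s$. Define $\psi_\sigma(c_n^\pm)=c_{n+1}^\pm$ and $\psi_\sigma(s)=s$. Interpolate linearly between consecutive nodes and extend by constants outside $[-1,1]$.

Since $|c_n^\pm-c_{n+1}^\pm|=(3\mp\sigma_{n+1})4^{-n-1}$, the function $\psi_\sigma$ is nondecreasing and $\frac12$-Lipschitz. For $u\ne s$, the value $\psi_\sigma(u)$ is determined by $u$ and a finite initial part of $\sigma$.

Take $A=B=L=I$ on $\mathbb R^2$. For $t\in[0,1]$, let

$$K_{\sigma,t}(x_1,x_2)=\begin{cases}(\psi_\sigma(x_1),x_2),&x_1\ne s,\\ (s,t),&x_1=s.\end{cases}$$

This mapping is quasi-nonexpansive with unique fixed point $(s,t)$. Its restriction to the complement of one line is nonexpansive.

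Fix a deterministic iterative method. As $\sigma$ varies, a given query has only countably many possible answers of the first kind. Hence only countably many queries can follow a finite history of such answers. If $s$ is not the first coordinate of any of them, the method never meets the line $x_1=s$, and its whole run is independent of $t$. So, for all but countably many $\sigma$, it converges to the solution for at most one $t$.

A randomized method is deterministic once its seed is fixed. Give $\sigma$ the fair product measure and $t$ Lebesgue measure. Suppose that the event of convergence to the solution is jointly measurable in the seed, $\sigma$ and $t$. Fubini's theorem then shows that, for almost every $(\sigma,t)$, the method converges to the solution with probability zero.

## 6. Conclusions

For $m\ge2$, the projection onto $F(U)$ in [18, Theorem 4.1] cannot be replaced by evaluations without a further assumption, whatever iterative method is used. In separable Hilbert spaces, it is enough that the false fixed points of $K$ and $L$ contain no segment. Each additional dimension allowed for them costs one more infinite round of evaluations, up to $m$ rounds. In Euclidean spaces, semialgebraicity is a second sufficient assumption and even gives exact finite convergence, whereas global subanalyticity does not improve the worst case.
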